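\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{S\arabic{Lemma}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}

\title{B-CONCORD with more variables than samples -\\ Posterior collapse, metastability, and fast mixing under a degree cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B-CONCORD estimates a sparse precision matrix by running an entry-wise Gibbs sampler on a spike-and-slab generalized posterior. We ask whether this sampler converges, and to what. Suppose the data are Gaussian with bounded spectrum, $n/p\to\alpha\in(0,1)$, the slab precision $\lambda$ lies between $1/n$ and $n^{1-\eta}$, and the inclusion probability $q\le1/2$ decays at most polynomially. We show that the posterior has a phase transition at $q=\sqrt{\lambda/n}$, sharp on the logarithmic scale. Above it, and in particular at the default $q=1/2$, more than half of the variables acquire at least $(1-o(1))n$ neighbors and diverging diagonal entries, whatever the true graph. A sampler started from the empty graph needs $n^{cn^2}$ steps to get there. Until then, if the true matrix is sparse with unit diagonal, the random scan sampler is consistent in normalized Frobenius norm after any diverging number of sweeps. In this regime the method is accurate only because it has not converged. We also show how to obtain actual convergence, even for $p\gg n$. With a plug-in diagonal and a cap on the degrees, a sufficiently small $q$ and a minimum signal condition, the random scan sampler mixes in $O(\log p)$ sweeps from every polynomially bounded state. The total cost is $O(np^2)$, the order needed to form the sample covariance matrix directly.
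\end{abstract}

\section{Introduction}

The zeros of a Gaussian precision matrix $\Omega$ describe the conditional independence graph of $p$ variables. Bayesian inference for this graph under the Gaussian likelihood is expensive, since every update must respect positive definiteness (Wang, 2015). Generalized likelihoods built from the $p$ neighborhood regressions avoid that constraint (Meinshausen and B\"uhlmann, 2006; Khare et al., 2015). Jalali, Khare and Michailidis (2020), hereafter JKM, paired the CONCORD generalized likelihood with a spike-and-slab prior. The resulting method, B-CONCORD, has a very cheap Gibbs sampler, and they report accurate results with thousands or millions of parameters and as few as $n=p/2$ observations. Related constructions appear in Cao and Lee (2022) and Raha et al.\ (2026).

Two questions remain open in that work. First, its selection consistency theorem concerns a posterior with a fixed diagonal and a restricted number of edges, whereas its sampler imposes neither restriction. Nothing is proved about the unrestricted posterior. Second, scalability is measured by the cost of one sweep, and no bound is given on the number of sweeps.

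This paper addresses both questions for Gaussian data with bounded spectrum. The first two results below assume $n/p\to\alpha\in(0,1)$, a slab precision $\lambda\in[1/n,n^{1-\eta}]$ and an inclusion probability $q\le1/2$ that decays at most polynomially.
\begin{enumerate}
\item \emph{The unrestricted posterior collapses} when $q$ exceeds $\sqrt{\lambda/n}$ by a power of $n$, and stays sparse when $q$ is smaller than $\sqrt{\lambda/n}$ by a power of $n$ (Theorem 1). For $n=p/2$, $q=1/2$ and fixed $\lambda$, a posterior draw contains about half of all possible edges, even if the variables are independent.
\item \emph{The sampler does not notice.} From the empty graph, it stays away from the collapsed state for $n^{cn^2}$ steps. During that time the random scan sampler consistently estimates a sparse precision matrix with unit diagonal, with a burn-in that does not depend on the dimension (Theorem 2).
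\item \emph{A restricted sampler mixes at the optimal rate.} With a plug-in diagonal, a degree cap, a small enough $q$ and a minimum signal condition, $O(\log p)$ random scan sweeps suffice in total variation, for $p\ge n$ and any polynomially bounded start (Theorem 3 and Corollary 1).
\end{enumerate}
The first result does not contradict the theorem of JKM. It shows that their restrictions cannot both be dropped at their default $q$.

The failure of the CONCORD \emph{estimator} to exist on large cliques belongs to the theory of Roycraft and Rajaratnam (2023); see Gross and Sullivant (2018) for maximum likelihood and score matching. A Gaussian slab makes the posterior exist, and our question is where its mass lies. Posterior propriety is studied by Carter (2025) for the Gaussian likelihood and by Raha et al.\ (2026) for a sign-constrained generalized likelihood. Lee et al.\ (2025) point out that the true precision matrix minimizes the CONCORD risk only if its diagonal is the identity. That defect is unrelated to the collapse, which occurs even at $\Omega=I$.

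Sampling guarantees for sparse posteriors are available for regression (Yang et al., 2016; Atchad\'e, 2021; Kumar et al., 2026) and for directed graphs (Zhou and Chang, 2023). Sulem et al.\ (2025) study row-wise updates for the Gaussian likelihood. We know of no earlier bound for the B-CONCORD chain. Liu et al.\ (2024) developed the idea that a chain far from equilibrium can solve an inference problem, and Theorem 2 is in that spirit.

Section 2 describes the posterior and the sampler. Section 3 treats collapse and metastability, and Section 4 treats fast mixing. Section 5 lists the limitations. All proofs are in the Appendices.

\section{The B-CONCORD framework}

Let $X$ be the $n\times p$ data matrix and $S=X'X/n$. For a symmetric matrix $\Omega=(\omega_{jk})$ with positive diagonal, the CONCORD generalized likelihood is
\[
\mathcal L(\Omega)=\Big(\prod_{j}\omega_{jj}\Big)^n\exp\big(-\tfrac12\|X\Omega\|_F^2\big).
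\]
Under the prior, the $N=\binom p2$ off-diagonal entries have law $(1-q)\delta_0+q\,\mathcal N(0,1/\lambda)$, the diagonal entries are Exponential$(\gamma)$, and all are independent. Write $Z=\int\mathcal L\,d(\text{prior})$, and let $\pi$ be the generalized posterior. The edge set of $\Omega$ is $E=\{(j,k):j<k,\ \omega_{jk}\ne0\}$, and $d_j$ is the degree of vertex $j$. The true precision matrix is $\Omega^0$, with edge set $E^0$. We write $|\cdot|$ for both the Euclidean norm and cardinality.

\subsection{Computing the Posterior Distribution}

Given its graph, $\Omega$ has posterior density proportional to $e^{-Q}$, where
\[
Q(\Omega)=\tfrac12\|X\Omega\|_F^2+\frac\lambda2\sum_{j<k}\omega_{jk}^2+\sum_j(\gamma\omega_{jj}-n\log\omega_{jj})
\]
is convex. For $e=(j,k)$ put
\[
v_e=n(s_{jj}+s_{kk})+\lambda,\qquad m_e=\omega_e-\partial_eQ/v_e,\qquad \ell_e=\log\frac{1-q}q+\frac12\log\frac{v_e}\lambda .
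\]
The full conditional of $\omega_e$ is a mixture of $\delta_0$ and $\mathcal N(m_e,1/v_e)$, with
\begin{equation}\label{odds}
\frac{\Pb(\omega_e\ne0)}{\Pb(\omega_e=0)}=\exp(\Gamma_e-\ell_e),\qquad \Gamma_e=\tfrac12v_em_e^2 .
\end{equation}
The Gibbs sampler redraws one entry at a time from its full conditional. JKM visit the entries in a fixed order. The \emph{random scan} sampler chooses each entry uniformly at random. A \emph{sweep} consists of as many updates as there are free entries.

\subsection{Hyperpriors}

JKM also suggest giving each entry its own $\lambda_{j k}$ or $\gamma_j$, with independent Gamma priors of shape $r=10^{-4}$. We treat the hyperparameters as deterministic for the following reason.

\begin{Proposition}
Suppose $2\le n<p$, $0<q<1$, and $X$ has a Lebesgue density. Under independent Gamma hyperpriors of shape $r\le1/9$ and any positive rate, with no restriction on the graph, $Z=\infty$ almost surely.
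\end{Proposition}

The output of a Gibbs sampler need not reveal that its target is improper (Hobert and Casella, 1996). The next section shows that a similar phenomenon occurs here even when the posterior is proper.

\section{High Dimensional Collapse and Metastability for B-CONCORD}

Define
\[
L=\tfrac12\log(n/\lambda),\qquad \ell=L+\log(1/q).
\]
Thus $e^{-L}$ is the Occam factor of one coefficient, and $\ell$ is the total price of an edge.

\begin{Assumption}
The rows of $X$ are independent $\mathcal N(0,\Sigma^0)$ vectors. The eigenvalues of $\Omega^0=(\Sigma^0)^{-1}$ lie in $[\kappa_0,1/\kappa_0]$ for a fixed $\kappa_0>0$.
\end{Assumption}

\noindent No sparsity is required here. We denote the law of the data by $\Pb_0$.

\begin{Assumption}
$n/p\to\alpha\in(0,1)$, $\gamma>0$ is fixed, $1/n\le\lambda\le n^{1-\eta}$ for a fixed $\eta>0$, $q\le1/2$, and $\log(1/q)/L\to a\in[0,\infty)$.
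\end{Assumption}

\noindent Both $L$ and $\ell$ are then of order $\log n$. The default $q=1/2$ of JKM has $a=0$. Their alternative $q=1/p$ has $a=2$ when $\lambda$ is fixed.

\begin{Assumption}
$\omega^0_{jj}=1$ for all $j$, and $|E^0|=o(n^2/\log n)$.
\end{Assumption}

\noindent This is used only for consistency statements. The unit diagonal makes $\Omega^0$ the minimizer of the CONCORD risk.

\begin{Theorem}[Collapse threshold]
Under Assumptions 1 and 2, let $k=\lfloor1/\alpha\rfloor$ and fix $\delta\in(0,1/2)$. Each of the following events has posterior probability tending to one in $\Pb_0$-probability.
\begin{enumerate}
\item[(a)] If $a<1$: at least $(k-\delta)n$ vertices have $d_j\ge(1-\delta)n$ and $\omega_{jj}\ge(n/\lambda)^{1/4}$.
\item[(b)] If $a<1$ and $1/\alpha$ is an integer: all but $\delta p$ vertices have $|d_j-n|\le\delta n$ and $\omega_{jj}\ge(n/\lambda)^{1/2-\delta}$.
\item[(c)] If $a>1$: $|E|\le\delta n^2$. If Assumption 3 holds as well, then also $\|\Omega-\Omega^0\|_F^2\le\delta p$.
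\end{enumerate}
In case (b), $\log Z/(npL)\to(1-a)/2$ in probability.
\end{Theorem}

Since $k>1/(2\alpha)$, part (a) with small $\delta$ concerns more than half of the variables. It implies that $\|\Omega-\Omega^0\|_F^2/p$ diverges under the posterior.

\begin{Remark}[Origin of the threshold]
A block of slightly more than $n$ variables supports matrices with $X\Omega=0$, and the slab allows their diagonal to be of order $e^L$. The block gains about $n^2L$ in log-likelihood. It has about $n^2/2$ edges, so it pays $n^2\ell/2$. The gain wins when $\ell<2L$, that is, when $a<1$. Symmetry causes the factor of two: each coefficient serves two regressions but is paid for once. In particular, a more diffuse slab enlarges the range of $q$ for which collapse occurs.
\end{Remark}

\begin{Remark}[Comparison with the Gaussian likelihood]
Under the Gaussian likelihood there is no collapse for any $a>0$. Graphs with more than $\delta n^2$ edges have prior mass at most $2^Nq^{\delta n^2}$. This also bounds the expectation of their integrated likelihood ratio against $\Omega^0$. Diagonal matrices already contribute $e^{-O(n^2)}$ to that integral, so Markov's inequality gives the claim.
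\end{Remark}

We next turn to the sampler. Let $\pi_\emptyset$ be the posterior conditioned on the empty graph. It is obtained by starting from a diagonal matrix and updating each diagonal entry once. Let $\Omega_t$ be the state after $t$ steps, $E_t$ its edge set, and $\mathcal T_b=\min\{t:|E_t|>bn^2\}$.

\begin{Theorem}[Metastability and consistency before convergence]
Under Assumptions 1 and 2, fix $b\in(0,1/2)$ and start from $\pi_\emptyset$. There is a constant $C$ such that the following hold for a set of data with $\Pb_0$-probability tending to one.
\begin{enumerate}
\item[(a)] For any sequence of Markov kernels that preserve $\pi$ and change $|E|$ by at most $p$ per step,
\[
\Pb(\mathcal T_b\le t)\le t\exp(-b\ell n^2+Cn^2)\quad\text{for all }t .
\]
For the random scan sampler, $\E\mathcal T_b\le\exp(b\ell n^2+Cn^2)$, so the exponent is exact.
\item[(b)] If Assumption 3 holds as well, the random scan sampler satisfies, uniformly in the number of sweeps $T\ge1$,
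\[
\frac1{T(N+p)}\sum_{t<T(N+p)}\E\Big[\frac{\|\Omega_t-\Omega^0\|_F^2}{p}\,;\ t<\mathcal T_b\Big]\le\frac CT+o(1).
\]
\end{enumerate}
\end{Theorem}

Part (a) covers fixed scan, random scan and column-wise samplers. For a concrete reading, take $q=1/2$, fix $\lambda$, and suppose Assumptions 1--3 hold. Let $\bar\Omega$ be the Monte Carlo average of $T$ random scan sweeps. For any $\delta>0$,
\[
\|\bar\Omega-\Omega^0\|_F^2/p\to0\ \text{ in probability whenever }\ T\to\infty\ \text{ and }\ T\le n^{(1/4-\delta)n^2}.
\]
By Theorem 1(a), the posterior has at least $(1/2-o(1))n^2$ edges. Hence, throughout this range of run lengths, the total variation distance between the chain and its target tends to one.

\section{Computational Scalability under a Degree Cap}

We now drop Assumptions 2 and 3 and allow any $p\ge n$. As in the theory of JKM, the diagonal is fixed at preliminary estimates $\hat\omega_{jj}$, and $Q$ is regarded as a function of the off-diagonal vector $\xi\in\mathbb R^N$. Let $\pi_D$ be the resulting posterior, restricted to graphs whose degrees are at most $D$. Its Gibbs sampler uses (\ref{odds}), except that an absent edge stays absent if one of its endpoints already has degree $D$. Put
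\[
\Psi=\nabla^2Q/n,\qquad \tau^2=\frac2n\log\Big(\frac{1-q}q\sqrt{\frac n\lambda}\Big).
\]
Let $\hat\xi$ minimize $Q$ among vectors supported on $E^0$. The next result is deterministic in the data and uses three conditions.
\begin{enumerate}
\item[(C1)] $\kappa|h|^2\le h'\Psi h\le|h|^2/\kappa$ whenever the graph of $h$ has degrees at most $2D$.
\item[(C2)] $E^0$ has degrees at most $D/2$, and the entries of $\hat\xi$ at any one vertex have Euclidean norm at most $1/\kappa$. Moreover, $|\hat\xi_e|\ge K\tau$ on $E^0$ and $|\partial_eQ(\hat\xi)|\le n\tau/K$ off $E^0$.
\item[(C3)] $K\max\{(\log p)/n,\,1/D\}\le\tau^2\le1$.
\end{enumerate}

\begin{Theorem}[Mixing in logarithmically many sweeps]
For every $\kappa\in(0,1]$ there are constants $K,C,p_0$ with the following property. Suppose $p\ge\max(n,p_0)$ and (C1)--(C3) hold. Start the random scan sampler at any $\xi$ with degrees at most $D$ and $|\xi|\le p^3$. After $t\ge CN\log p$ updates, its law is within $1/p$ of $\pi_D$ in total variation. Moreover, $\pi_D(E=E^0)\ge1-1/p$.
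\end{Theorem}

The order $N\log p$ cannot be improved. From a matching with $\lfloor p/2\rfloor$ non-zero entries, the chain is singular with respect to $\pi_D$ until each of those entries has been visited.

To verify the conditions, let $\Delta$ be the maximum degree of $E^0$, and let $s$ be the largest number of edges in one of its connected components. Let $\Psi^0$ be $\Psi$ with $S$ replaced by $\Sigma^0$ and $\lambda$ by $0$. Write $\|\cdot\|_\infty$ for the maximum absolute row sum.

\begin{Corollary}
Suppose Assumption 1 holds, $n\le p$, $\lambda\le1$, and $\max_j|\hat\omega_{jj}-\omega^0_{jj}|\le C_1\sqrt{(\log p)/n}$ with probability tending to one. There are constants $c,A$, depending only on $\kappa_0$, $C_1$ and $M$ below, for which the following holds. Take $D=\lfloor cn/\log p\rfloor$. Assume $\tau\le1$, $\min_{e\in E^0}|\omega^0_e|\ge A\tau$, and either
\begin{enumerate}
\item[(i)] $n\tau^2\ge A(s+1)\log p$; or
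\item[(ii)] $n\tau^2\ge A\log p$, $n\ge A\Delta^2\log p$, $\|\Sigma^0\|_\infty\le M$ and $\|(\Psi^0_{E^0E^0})^{-1}\|_\infty\le M$.
\end{enumerate}
Then the conclusions of Theorem 3 hold with probability tending to one as $p\to\infty$.
\end{Corollary}

Case (i) is the prior scaling of JKM, with the total number of edges replaced by $s$. Case (ii) allows $q=p^{-A}$ and far more edges than observations. Its two norm bounds hold, for example, for matrices of fixed bandwidth and bounded spectrum, because inverses of such matrices decay exponentially (Demko et al., 1984). Neither case assumes irrepresentability. Given $S$, an update costs $O(D)$ operations, so the whole run costs $O(ND\log p)=O(np^2)$.

\section{Discussion}

When $p/n$ tends to a constant above one, good simulation results for B-CONCORD are not evidence that its posterior is good. Under the default $q$, the sampler reports a metastable state, and a perfect sampler would give an inconsistent answer. Posterior probabilities should therefore be interpreted only after lowering $q$ well below $\sqrt{\lambda/n}$ or restricting the model.

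Several matters are not settled here. We use exact full conditionals, whereas JKM replace the diagonal draw by its mode. Theorems 2(b) and 3 are proved only for the random scan. Theorem 2(b) does not cover true graphs of fixed positive density, which JKM simulate, and Theorem 3 excludes signals near the threshold $\tau$. The critical case $a=1$ is open. Finally, we conjecture that the graph in Theorem 1(b) is close to $p/n$ disjoint cliques. We prove only that its degrees and its leading order weight agree with that description.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alon, N. and Spencer, J. H. (2016). \emph{The Probabilistic Method}, 4th ed. Wiley.

Atchad\'e, Y. F. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. \emph{SIAM J. Math. Data Sci.} 3, 854--872.

Cao, X. and Lee, K. (2022). Consistent and scalable Bayesian joint variable and graph selection for disease diagnosis leveraging functional brain network. arXiv:2203.07108.

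Carter, J. S. (2025). Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices. arXiv:2505.20005.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.

Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. \emph{Bernoulli} 24, 386--407.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. \emph{J. Amer. Statist. Assoc.} 91, 1461--1473.

Jalali, P., Khare, K. and Michailidis, G. (2020). B-CONCORD -- A scalable Bayesian high-dimensional precision matrix estimation procedure. arXiv:2005.09017.

Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. \emph{J. R. Stat. Soc. B} 77, 803--825.

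Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Lee, S., Bang, J., Kim, Y., Choi, H., Oh, S.-Y. and Won, J.-H. (2025). Learning massive-scale partial correlation networks in clinical multi-omics studies with HP-ACCORD. arXiv:2412.11554.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS 2024}.

Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34, 1436--1462.

Raha, S., Sarkar, P., Perera, S. M. and Khare, K. (2026). Bayesian graphical models under positivity constraints: a scalable generalized likelihood approach. arXiv:2607.26469.

Richt\'arik, P. and Tak\'a\v c, M. (2014). Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. \emph{Math. Program.} 144, 1--38.

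Roycraft, B. and Rajaratnam, B. (2023). Pseudo-likelihood estimators for graphical models: existence and uniqueness. arXiv:2311.15528.

Sulem, D., Jewson, J. and Rossell, D. (2025). Bayesian computation for high-dimensional Gaussian graphical models with spike-and-slab priors. Preprint.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, H. (2015). Scaling it up: stochastic search structure learning in graphical models. \emph{Bayesian Anal.} 10, 351--377.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. \emph{Ann. Statist.} 51, 1058--1085.
\par}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

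\section{Appendix A: Proof of Theorem 1}

Fix a small $\varepsilon\in(0,1/4)$, and put $n'=\lfloor(1-\varepsilon)n\rfloor$ and $\beta=(1-a)/2$. Constants $c,C$ may depend on $\varepsilon$, but constants implicit in $O(\varepsilon)$ do not. Let $Z(G)$ be the contribution of a graph $G$ to $Z$. There are only $e^{O(n^2)}$ graphs, so summing over them is harmless on the scale $n^2L$.

\begin{Lemma}\label{re}
With probability tending to one, $\|X\|\le C\sqrt n$, and $|Xv|\ge c\sqrt n|v|$ for every $v$ with at most $n'$ non-zero entries. For each fixed $b<1/2$, with probability tending to one, every symmetric $H$ with at most $bn^2$ edges satisfies
\begin{equation}\label{coer}
\|XH\|_F^2\ge c\,n\|H\|_F^2 .
\end{equation}
\end{Lemma}

\begin{proof}
The bound $\|X\|\le C_0\sqrt n$ is standard (Vershynin, 2018, Chapter 4). For a fixed unit vector $v$, the bound on the Gaussian density gives $\Pb_0(|Xv|\le2\rho\sqrt n)\le(C\rho)^n$. The unit vectors with at most $n'$ non-zero entries have a $(\rho/C_0)$-net of size at most $2^p(3C_0/\rho)^{n'}$. The union bound over this net is at most $C^n\rho^{\varepsilon n}$, which tends to zero for small fixed $\rho$. This proves the second claim with $c=\rho$.

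For (\ref{coer}), choose $\varepsilon$ so that $2bn^2\le n'^2$. Let $B$ be the set of vertices of degree at least $n'$ in $H$. Then $|B|\le n'$. Each column $H_j$ with $j\notin B$ has at most $n'$ non-zero entries, so
\[
\sum_{j\notin B}|H_j|^2\le C\|XH\|_F^2/n .
\]
By symmetry, the same bound holds for $\|H_{B^cB}\|_F^2$. For $j\in B$ we have $c\sqrt n|H_{Bj}|\le|XH_j|+C_0\sqrt n|H_{B^cj}|$. Squaring and summing bounds the remaining block $H_{BB}$.
\end{proof}

We work on these events from now on.

\begin{Lemma}\label{low}
$Z(\emptyset)\ge e^{-Cn^2}$. With probability tending to one, $\log Z\ge(k\beta-O(\varepsilon))n^2L$.
\end{Lemma}

\begin{proof}
For the first bound, integrate over diagonal matrices with entries in $[1,2]$.

For the second, let $m=\lceil(1+\varepsilon)n\rceil$, which is at most $p$ for small $\varepsilon$. Choose $k$ sets of $m$ vertices whose union has size $\min(p,km)\ge(k-o(1))n$. The sets may overlap. Let $G$ be the union of the corresponding cliques, so that $|E|\le km^2/2$.

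For each chosen set $B$, the matrix $W=X_B(\Sigma^0_{BB})^{-1/2}$ is standard Gaussian. Let $\Pi$ be the orthogonal projection onto its kernel, and let
\[
P_B=(\Sigma^0_{BB})^{-1/2}\,\Pi\,(\Sigma^0_{BB})^{-1/2},
\]
padded with zeros to size $p\times p$. Then $XP_B=0$ and $\|P_B\|\le1/\kappa_0$. By rotation invariance, each diagonal entry of $P_B$ on $B$ is at least $\kappa_0$ times a Beta$((m-n)/2,n/2)$ variable. Chi-square concentration shows that all these entries exceed a constant $c>0$ with probability tending to one.

Put $\Omega^*=e^L\sum_BP_B$. Consider the matrices with graph $G$ for which $|\omega_e-\omega^*_e|\le n^{-1/2}$ on $E$ and $1\le\omega_{jj}-\omega^*_{jj}\le2$ for all $j$. Since $X\Omega^*=0$, $\lambda e^{2L}=n$ and $e^L\le n$, on this box
\[
\|X\Omega\|_F^2\le Cn^2,\qquad \lambda\sum_e\omega_e^2\le Cn^2,\qquad \gamma\tr\Omega\le Cn^2 .
\]
Also $\prod_j\omega_{jj}^n\ge\exp\{(k-o(1))n^2L\}$. Apart from the exponential factors just bounded, each edge contributes at least $cq\sqrt{\lambda/n}=ce^{-\ell}$ to the prior mass of the box. Hence
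\[
\log Z(G)\ge(k-o(1))n^2L-\tfrac12km^2\ell-Cn^2 .
\]
The claim follows because $\ell=(1+a+o(1))L$.
\end{proof}

The next lemma shows that no graph gains more per vertex than these cliques. Its random ordering is borrowed from the proof of the Caro--Wei bound (Alon and Spencer, 2016).

\begin{Lemma}\label{up}
Fix $\theta\in(0,1)$. Let $Z(G,U)$ be the contribution of matrices with graph $G$ for which $\{j:\omega_{jj}>e^{\theta L}\}=U$. Put $u_j=d_j/n$, and let $\theta_j=1$ on $U$ and $\theta_j=\theta$ off $U$. Uniformly in $G$ and $U$,
\[
\log Z(G,U)\le nL\sum_jf_j+o(n^2L),\qquad
f_j=\begin{cases}-\dfrac{(1+a)u_j}2,&d_j<n',\\[8pt]\theta_j-1+\dfrac1{2u_j}-\dfrac{au_j}2+\varepsilon,&d_j\ge n'.\end{cases}
\]
\end{Lemma}

\begin{proof}
Let $r_j=X\Omega_j$, and let $w_j$ be the off-diagonal part of the column $\Omega_j$. The product of $\mathcal L$ and the slab densities equals $F_1F_2$, where
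\[
F_1=\prod_j\omega_{jj}^ne^{-|r_j|^2/4-\lambda|w_j|^2/8},\qquad
F_2=\prod_je^{-|r_j|^2/4}\prod_{e\in E}\sqrt{\frac{\lambda}{2\pi}}\,e^{-\lambda\omega_e^2/4}.
\]
We bound $F_1$ pointwise and integrate $F_2$.

By Lemma \ref{re}, $\omega_{jj}\le C(|r_j|/\sqrt n+|w_j|)$. Maximizing over $|r_j|$ and $|w_j|$ bounds the $j$th factor of $F_1$ by $C^ne^{nL}$. Off $U$, that factor is also at most $e^{\theta nL}$. If $d_j<n'$, then $\omega_{jj}\le C|r_j|/\sqrt n$, and the factor is at most $C^n$.

For $F_2$, fix the diagonal and any ordering of the vertices. Let $B_j$ be the set of neighbors of $j$ that precede it, and let $b_j=|B_j|$. The entries joining $j$ to $B_j$ occur only in $r_j$ and in earlier residuals. We integrate these groups of entries in increasing order, using up the factor $e^{-|r_j|^2/4}$ at step $j$. Uniformly in the remaining variables, that Gaussian integral is at most
\[
2^{b_j/2}\det(I+X_{B_j}'X_{B_j}/\lambda)^{-1/2}\le C^ne^{-L\min(b_j,n')}.
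\]
Here the determinant is bounded below by a principal minor of size $\min(b_j,n')$, to which Lemma \ref{re} applies. The diagonal prior is a probability measure, and the prior probability of $G$ is at most $q^{|E|}$. Therefore
\[
\log Z(G,U)\le L\sum_j\big[n\theta_j1_{\{d_j\ge n'\}}-\min(b_j,n')\big]-|E|\log(1/q)+Cn^2 .
\]
This holds for every ordering, so we may average over a uniformly random one. Then $b_j$ is uniform on $\{0,\dots,d_j\}$. The mean of $\min(b_j,n')$ is $d_j/2$ if $d_j<n'$. Otherwise it is
\[
n'-\frac{n'(n'+1)}{2(d_j+1)}\ge n'-\frac{n^2}{2d_j}-1 .
\]
Finally, substitute $|E|=\sum_jd_j/2$ and $\log(1/q)=(a+o(1))L$.
\end{proof}

The function $1/(2u)-au/2$ is decreasing and equals $\beta$ at $u=1$. Thus, when $a<1$, every vertex has $f_j\le\beta+O(\varepsilon)$.

\medskip\noindent\emph{Part (a).} Take $\theta=1/2$. A vertex with $d_j<n'$ or $j\notin U$ has $f_j\le O(\varepsilon)$. Matrices with fewer than $(k-\delta)n$ other vertices therefore have total weight at most $\exp\{((k-\delta)\beta+O(\varepsilon))n^2L\}$. For small $\varepsilon<\delta$, this is $o(Z)$ by Lemma \ref{low}.

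\medskip\noindent\emph{Part (b).} Now $p=(k+o(1))n$, and Lemmas \ref{low} and \ref{up} give the stated limit of $\log Z/(npL)$. Take $\theta=1-\delta$. A vertex with $d_j<n'$, $d_j>(1+\delta)n$ or $j\notin U$ has
\[
f_j\le\beta-\min(\beta,\delta/4)+O(\varepsilon).
\]
For small $\varepsilon$, matrices with more than $\delta p$ such vertices have total weight $o(Z)$.

\medskip\noindent\emph{Part (c).} When $a>1$, every vertex has $f_j\le-(a-1)u_j/2+O(\varepsilon)$. Hence $\log Z(G)\le-(a-1)|E|L+O(\varepsilon)n^2L$. Comparison with $Z(\emptyset)$ gives $\pi(|E|>\delta n^2)\to0$. The Frobenius bound is proved at the end of Appendix B. \qed

\section{Appendix B: Proof of Theorem 2}

Fix $b'\in(b,1/2)$, and work on the event that (\ref{coer}) holds for $b'$.

\medskip\noindent\emph{Part (a).} If $|E|\le b'n^2$, then (\ref{coer}) gives $\mathcal L(\Omega)\le e^{Cn^2}\prod_{e\in E}e^{-cn\omega_e^2}$. Integration yields $Z(G)\le\exp(Cn^2-\ell|E|)$.

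The initial law is at most $\pi/\pi(E=\emptyset)$ as a measure. Kernels that preserve $\pi$ preserve this inequality. By Lemma \ref{low}, for all $t$ and all $m\le b'n^2$,
\begin{equation}\label{tail}
\Pb(|E_t|=m)\le\sum_{G:|E|=m}\frac{Z(G)}{Z(\emptyset)}\le\exp(Cn^2-\ell m).
\end{equation}
At time $\mathcal T_b$ the number of edges lies in $(bn^2,bn^2+p]$. A union bound over times and values of $m$ proves the first claim.

For the second, note that $v_e\asymp n$, so $\ell_e=\ell+O(1)$ uniformly in $e$. Before $\mathcal T_b$, the random scan selects an absent edge with probability at least $c$. By (\ref{odds}), it adds that edge with probability at least $ce^{-\ell}$. Every window of $\lfloor bn^2\rfloor+1$ steps therefore reaches $\mathcal T_b$ with conditional probability at least $(ce^{-\ell})^{bn^2+1}$. This bounds $\E\mathcal T_b$.

\medskip\noindent\emph{Part (b).} We use the Lyapunov function
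\[
V=Q+\ell'|E|,\qquad \ell'=\ell-\sqrt\ell .
\]
Charging slightly less than $\ell$ per edge makes the noise from the absent edges negligible.

We need one elementary fact. Consider a density proportional to $e^{-Q}$ on $d$ free coordinates, with minimizer $x^*$. Convexity and integration by parts give
\begin{equation}\label{lc}
\E Q-\min Q\le\E\langle x-x^*,\nabla Q(x)\rangle=d .
\end{equation}
There is no boundary term, since the density vanishes when $\omega_{jj}=0$.

\begin{Lemma}\label{drift}
Let $\mathcal D(\Omega)$ be the sum, over all $N+p$ coordinates, of the expected change in $V$ when that coordinate is updated. Under Assumptions 1--3, with probability tending to one, every $\Omega$ with $|E|\le bn^2$ satisfies
\[
\mathcal D(\Omega)\le-cn\|\Omega-\Omega^0\|_F^2+C\sqrt\ell\,|E|+Cn\ell^{1/4}|E|^{1/2}+o(n^2),
\]
where the last term is uniform in $\Omega$.
\end{Lemma}

\begin{proof}
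Let $\gap_i$ be the decrease in $Q$ obtained by minimizing over coordinate $i$. By (\ref{lc}), a diagonal update has expected change at most $1-\gap_i$.

For an edge $e$, measure its contribution to $V$ relative to the minimum of $Q$ over $\omega_e$. Before the update, this contribution is $\gap_e+\ell'1_{\{e\in E\}}$, and $\gap_e=\Gamma_e$ if $e\notin E$. After the update, its mean is
\[
R=P(\ell'+\tfrac12)+(1-P)\Gamma_e,
\]
where $P$ is the inclusion probability. From $1-P\le\min(1,e^{\ell_e-\Gamma_e})$ we get $R\le\ell'+C\sqrt\ell$. From $P\le e^{\Gamma_e-\ell_e}$ we get $R\le\Gamma_e+Ce^{-\sqrt\ell}$. Use the first bound on $E\cup E^0$ and the second elsewhere. Let $J$ consist of $E\cup E^0$ and the diagonal. Then
\begin{equation}\label{d1}
\mathcal D\le-\sum_{i\in J}\gap_i+C\sqrt\ell\,|E|+C\ell|E^0|+p+CNe^{-\sqrt\ell}.
\end{equation}
The last three terms are $o(n^2)$.

We bound the gaps by the usual comparison in randomized coordinate descent (Richt\'arik and Tak\'a\v c, 2014). Write $Q=Q_0+\sum_j\varphi(\omega_{jj})$, where $Q_0$ is a homogeneous quadratic and $\varphi$ is convex. The matrix $H=\Omega^0-\Omega$ is supported on $J$. For $\rho\in(0,1)$, $\gap_i$ is at least the decrease obtained by moving coordinate $i$ by $\rho H_i$. Each coordinate curvature of $Q_0$ is at most $Cn$. Summing over $i$ and using the convexity of $\varphi$ gives
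\[
\sum_{i\in J}\gap_i\ge\rho\{Q(\Omega)-Q(\Omega^0)+Q_0(H)\}-C\rho^2n\|H\|_F^2 .
\]
Now $Q_0(H)\ge cn\|H\|_F^2$ by (\ref{coer}), because $|E\cup E^0|\le b'n^2$. By convexity, $Q(\Omega)-Q(\Omega^0)\ge-\|H\|_F|\nabla_JQ(\Omega^0)|$. A small fixed $\rho$ therefore gives
\begin{equation}\label{d2}
\sum_{i\in J}\gap_i\ge cn\|H\|_F^2-\frac Cn|\nabla_JQ(\Omega^0)|^2 .
\end{equation}

Let $Y=X'X\Omega^0-nI$. Since $\omega^0_{jj}=1$, the partial derivatives of $Q$ at $\Omega^0$ are $Y_{jj}+\gamma$ and $Y_{jk}+Y_{kj}+\lambda\omega^0_{jk}$. Each $Y_{jk}$ is a sum of $n$ independent centered variables with bounded fourth moments, so $\E_0Y_{jk}^4\le Cn^2$. By Markov's inequality, $\sum_{j,k}Y_{jk}^4\le n^4\sqrt\ell$ with probability tending to one. On this event, Cauchy--Schwarz gives, simultaneously for all $J$,
\[
\frac1n|\nabla_JQ(\Omega^0)|^2\le Cn\ell^{1/4}|J|^{1/2}+C(1+\lambda^2)\le Cn\ell^{1/4}|E|^{1/2}+o(n^2).
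\]
Combine this with (\ref{d1}) and (\ref{d2}).
\end{proof}

By (\ref{tail}), $\E[|E_t|;\,t<\mathcal T_b]\le Cn^2/\ell$ for every $t$. On the event $t<\mathcal T_b$, the last three terms in Lemma \ref{drift} thus have expectation $o(n^2)$, uniformly in $t$. By (\ref{coer}), $V\ge-Cn^2$ up to and including time $\mathcal T_b$. The drift of one random scan step is $\mathcal D/(N+p)$. Summing the increments of the stopped process gives
\begin{equation}\label{tele}
\frac{cn}{N+p}\sum_{t<T(N+p)}\E\big[\|\Omega_t-\Omega^0\|_F^2;\,t<\mathcal T_b\big]\le\E V(\Omega_0)+Cn^2+T\,o(n^2).
\end{equation}
By (\ref{lc}), the initial state satisfies $\E V(\Omega_0)\le Q(I)+p\le Cn^2$. Dividing by $cnpT$ proves (b). \qed

\medskip\noindent\emph{Completion of Theorem 1(c).} Take $b=1/3$, and start instead from $\pi$ conditioned on $|E|\le n^2/4$. This law is again at most $\pi/\pi(E=\emptyset)$. Hence (\ref{tail}), (\ref{tele}) and the first bound in Theorem 2(a) still hold. Applying (\ref{lc}) graph by graph gives $\E V(\Omega_0)\le Cn^2\ell$. With $T=n$, the time average of $\Pb(\|\Omega_t-\Omega^0\|_F^2>\delta p)$ therefore tends to zero. When $a>1$, the initial law is within $o(1)$ of $\pi$ in total variation, and so is the law at every later time. This proves the claim. \qed

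\section{Appendix C: Proofs of Theorem 3 and Corollary 1}

\subsection*{Proof of Theorem 3}

Multiply coordinate $e$ by $\sqrt{\Psi_{ee}}$, so that $\Psi$ has unit diagonal. Conditions (C1) and (C2) persist with $\kappa^2$ in place of $\kappa$ and $\sqrt\kappa K$ in place of $K$. We keep the same symbols, and set $\varepsilon=\kappa^4/640$. Constants now depend only on $\kappa$.

In the new coordinates, $m_e(\xi)=\xi_e-\partial_eQ(\xi)/n$. Call $e$ \emph{blocked} if $\xi_e=0$ and one of its endpoints has degree $D$. By (\ref{odds}), an update of an unblocked $e$ sets
\[
\xi_e\leftarrow\big(m_e(\xi)+z/\sqrt n\big)\,1\{m_e(\xi)^2>\tau^2+(2\chi+c_e)/n\}.
\]
Here $z$ is standard normal, $\chi$ is standard logistic, they are independent of each other and of $e$, and $|c_e|\le C$.

Let $\mu$ be $\pi_D$ conditioned on $E=E^0$. It is Gaussian with mean $\hat\xi$ and covariance at most $I/(\kappa n)$. We run a stationary Gibbs chain $\zeta$ for $\mu$ with the same $e$ and $z$. It sets $\zeta_e\leftarrow m_e(\zeta)+z/\sqrt n$ if $e\in E^0$, and does nothing otherwise.

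Call a step \emph{regular} if $|z|\le\varepsilon\tau\sqrt n$, $\max_e|2\chi+c_e|\le\varepsilon n\tau^2$, and the current $\zeta$ satisfies
\[
|\zeta_e-\hat\xi_e|\le\varepsilon\tau,\quad|m_e(\zeta)-\hat\xi_e|\le\varepsilon\tau\quad(e\in E^0),\qquad |m_e(\zeta)|\le\varepsilon\tau\quad(e\notin E^0).
\]
By (C1) and (C2), the quantities inside these absolute values are Gaussian, with variance at most $C/n$ and mean at most $\tau/K$ in absolute value. For large $K$, (C3) shows that each step is regular with probability at least $1-p^{-10}$. We also take $K\ge1/\varepsilon$, so that $|\hat\xi_e|\ge\tau/\varepsilon$ on $E^0$.

Put $h=\xi-\zeta$. Let $F=E(\xi)\setminus E^0$ be the set of false edges, and define
\[
V=h'\Psi h+(1-4\varepsilon)\tau^2|F| .
\]

\begin{Lemma}\label{contr}
At a regular step, let $\delta_e$ be the change in $V$ if coordinate $e$ is selected. For large $K$, $\sum_e\delta_e\le-cV$.
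\end{Lemma}

\begin{proof}
Let $g=\Psi h$ and $u_e=h_e-g_e=m_e(\xi)-m_e(\zeta)$. Replacing $h_e$ by $h_e^+$ changes $h'\Psi h$ by $(h_e^+-u_e)^2-g_e^2$. The inclusion threshold for $|m_e(\xi)|$ lies between $(1-\varepsilon)\tau$ and $(1+\varepsilon)\tau$. Write $R_e=80\varepsilon(h_e^2+g_e^2)$. There are four cases.

\emph{1. $e\notin E^0\cup F$.} Here $u_e=-g_e$. If $e$ stays absent, $\delta_e=0$. If it is added, then $|u_e|\ge(1-2\varepsilon)\tau$ and $|h_e^+-u_e|\le2\varepsilon\tau$. Hence $\delta_e\le\{4\varepsilon^2-(1-2\varepsilon)^2+1-4\varepsilon\}\tau^2=0$.

\emph{2. $e\in F$.} If $e$ is kept, $\delta_e\le-g_e^2+4\varepsilon^2\tau^2$. If it is removed, then $|u_e|\le(1+2\varepsilon)\tau$ and
\[
\delta_e=u_e^2-g_e^2-(1-4\varepsilon)\tau^2\le-g_e^2+9\varepsilon\tau^2 .
\]
When $|u_e|\le\tau/2$, the edge is removed, and the equality above gives $\delta_e\le-g_e^2-\varepsilon\tau^2$. Otherwise $\tau^2\le4u_e^2\le8(h_e^2+g_e^2)$. In either situation, $\delta_e\le-g_e^2-\varepsilon\tau^2+R_e$.

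\emph{3. $e\in E^0$, not blocked.} If $e$ is included, then $h_e^+=u_e$ and $\delta_e=-g_e^2$. Otherwise $|m_e(\xi)|\le2\tau$, so $|h_e^+-u_e|\le3\tau$ and $|u_e|\ge\tau/(2\varepsilon)$. Hence $\delta_e\le-g_e^2+36\varepsilon^2u_e^2\le-g_e^2+R_e$.

\emph{4. $e\in E^0$, blocked.} Only $\zeta_e$ moves. Thus $|h_e^+-h_e|\le3\varepsilon\tau\le6\varepsilon^2|h_e|$, which gives $\delta_e\le R_e$.

Let $J=E^0\cup F$, and let $B$ be the set of edges in case 4. The vector $h$ is supported on $J$, which has degrees at most $2D$. By (C1), $|g_J|\le|h|/\kappa$. Adding the four cases,
\begin{equation}\label{sum}
\sum_e\delta_e\le-|g_{J\setminus B}|^2-\varepsilon\tau^2|F|+\tfrac14\kappa^2|h|^2 .
\end{equation}
Moreover, $\kappa|h|^2\le\langle h,g\rangle\le|h||g_{J\setminus B}|+|h_B||h|/\kappa$. It follows that
\[
|g_{J\setminus B}|^2\ge\tfrac12\kappa^2|h|^2-|h_B|^2/\kappa^2 .
\]

It remains to show that the false edges pay for the blocked ones. A vertex of degree $D$ meets at least $D/2$ false edges, so there are at most $4|F|/D$ such vertices. On $B$ we have $|h_e|=|\zeta_e|\le2|\hat\xi_e|$. By (C2) and (C3), for large $K$,
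\[
\frac{|h_B|^2}{\kappa^2}\le\frac{16|F|}{\kappa^4D}\le\frac{16\tau^2|F|}{\kappa^4K}\le\frac\varepsilon2\tau^2|F| .
\]
Substitution in (\ref{sum}) gives $\sum_e\delta_e\le-\frac14\kappa^2|h|^2-\frac\varepsilon2\tau^2|F|\le-cV$.
\end{proof}

Regularity of a step does not depend on the selected coordinate. By Lemma \ref{contr}, the expectation of $V$, on the event that all steps so far were regular, contracts by the factor $1-c/N$ at each step. If the first step is regular, then initially $V\le Cp^6$. After $CN\log p$ steps, Markov's inequality gives $V\le p^{-20}$ except with probability $O(p^{-7})$. Since $\tau^2\ge1/p$, this means that $F=\emptyset$ and $|h|\le Cp^{-10}$.

For a further $\lceil6N\log p\rceil$ steps, we couple the two normal draws maximally instead of sharing $z$. While $F=\emptyset$ and $|h|\le Cp^{-10}$, no edge is blocked. The regularity conditions on $\chi$ and $\zeta$ then force the $\xi$-chain to include $e$ exactly when $e\in E^0$. The two draws differ with probability at most $\sqrt n|u_e|\le Cp^{-9}$. A successful coupling sets $h_e=0$ and does not increase $|h|$. All coordinates are visited except with probability $p^{-4}$. Hence, after $CN\log p$ steps in total, the law of $\xi$ is within $p^{-3}$ of $\mu$, uniformly over the allowed starting points.

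Finally, under $\pi_D$ and given an edge set $E$, the vector $\xi_E$ is Gaussian with covariance at most $I/(\kappa n)$. Its mean is $\Psi_{EE}^{-1}\{\Psi\hat\xi-\nabla Q(\hat\xi)/n\}_E$, which has norm at most $Cp$ by (C1)--(C3). Thus $\E_{\pi_D}|\xi|^2\le Cp^2$, and a draw from $\pi_D$ is an allowed starting point except with probability $Cp^{-4}$. Starting the chain from $\pi_D$ gives $\|\pi_D-\mu\|_{TV}\le2p^{-3}$. Both assertions follow, since the distance to stationarity does not increase with time. \qed

\subsection*{Proof of Corollary 1}

If $H$ is the symmetric matrix with zero diagonal determined by $h$, then $h'\Psi h=\sum_jH_j'SH_j+\lambda|h|^2/n$. For a fixed set of at most $2D$ variables, the corresponding block of $S$ lies between one half and twice that of $\Sigma^0$, except with probability $2e^{-c'n}$ (Vershynin, 2018, Chapter 4). A union bound proves (C1) for small $c$.

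Let $\xi^0$ be the true off-diagonal vector and $y=\nabla Q(\xi^0)/n$. Bernstein's inequality and the assumption on $\hat\omega_{jj}$ show that, with probability tending to one, all entries of $S-\Sigma^0$ and of $y$ are $O(\sqrt{(\log p)/n})$. Also,
\[
(\hat\xi-\xi^0)_{E^0}=-\Psi_{E^0E^0}^{-1}y_{E^0},\qquad \partial_eQ(\hat\xi)/n=y_e+\Psi_{eE^0}(\hat\xi-\xi^0)_{E^0}.
\]

Two edges interact in $\Psi$ only if they share a vertex. Hence $\Psi_{E^0E^0}$ is block diagonal over the components of $E^0$, and $\Psi_{eE^0}$ involves at most two components. By (C1), all entries of the two expressions above are $O(\sqrt{(s+1)(\log p)/n})$. This is the bound we need in case (i).

In case (ii), each row $\Psi_{eE^0}$ differs from $\Psi^0_{eE^0}$ by at most $C\Delta\sqrt{(\log p)/n}+1/n$ in $\ell_1$ norm. For large $A$, a Neumann series gives $\|\Psi_{E^0E^0}^{-1}\|_\infty\le2M$, and each row $\Psi_{eE^0}$ has $\ell_1$ norm at most $2M+1$. All entries of the two expressions are then $O(\sqrt{(\log p)/n})$.

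In either case these entries are at most $\tau/K$ for large $A$. The signal condition gives $K\tau\le|\hat\xi_e|\le2|\omega^0_e|$ on $E^0$. The entries of $\hat\xi$ at one vertex therefore have norm at most $2/\kappa_0$. The signal condition also gives $\Delta(A\tau)^2\le\kappa_0^{-2}$, and hence $\Delta\le D/2$. This proves (C2), taking $\kappa\le\kappa_0/2$. Condition (C3) follows from $A\log p\le n\tau^2\le n$. \qed

\section{Appendix D: Proof of Proposition 1}

After the hyperparameters are integrated out, the slab density has tails of order $|\omega|^{-1-2r}$, and the diagonal density has a tail of order $\omega^{-1-r}$. Take a set $B$ of $m=n+1$ variables. Almost surely, $X_B$ has a unit null vector $v$ with no zero entry.

Consider the graph that is complete on $B$ and has no other edges. Keep the diagonal entries outside $B$ in $[1,2]$. Write $\Omega_{BB}=tvv'+H$, where $H$ ranges over the unit ball of the symmetric matrices orthogonal to $vv'$. This change of variables has constant Jacobian, and $\|X\Omega\|_F$ stays bounded as $t\to\infty$. For large $t$, every entry of $\Omega_{BB}$ has magnitude of order $t$. The integrand is therefore at least a constant times $t^\rho$, where
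\[
\rho=nm-(1+2r)\binom m2-(1+r)m=\frac{n(n-1)}2-1-r(n+1)^2 .
\]
For $n\ge2$ and $r\le1/9$ we have $\rho\ge-1$, so the integral over $t$ diverges. \qed

\end{document}
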